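# It Is NP-Hard to Beat the Price of Anarchy When Latencies May Level Off

Claude

*Autonomous unpublished manuscript*

The price of anarchy compares selfish routing with a system optimum. Correa, Schulz, and Stier-Moses (2004) showed that the classical bounds on it survive when the total travel time is not convex. The equilibrium then still solves a convex program, but the optimum need not, and one may ask how much of the gap an efficient central planner can recover. We show that the worst-case answer is none, for every class of continuous, nondecreasing latency functions that is closed under truncation from above. Unless P = NP, no polynomial-time algorithm for multicommodity networks guarantees a ratio below 4/3 for concave latencies. For arbitrary latencies, none matches the cost of an optimum that carries $\kappa$ times the demand, for any fixed $\kappa<2$. Selfish users achieve both 4/3 and 2.

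These results follow from an exact approximation threshold for each continuous, nondecreasing latency function $\ell$: the supremum of the ratio between $x\ell(x)$ and its convex envelope. The lower bound holds in acyclic networks without capacities in which all arcs have latency $\ell$. Two origin-destination pairs suffice if capacities and arcs of zero latency are allowed. We also prove that, for every class containing the constants, the best equilibrium of a capacitated multicommodity network is NP-hard to approximate within any factor below the uncapacitated price of anarchy.

*Key words:* selfish routing; price of anarchy; system optimum; nonconvex multicommodity flow; hardness of approximation

## 1. Introduction.

Since Pigou (1920), the route choices of individual travelers have been judged against those that a central planner would make for them. Wardrop (1952) formalized the two regimes. In a user equilibrium, everybody travels on a quickest route. In a system optimum, the total travel time is as small as possible. Beckmann et al. (1956) found that the equilibrium solves a convex program whenever the latency functions $\ell$ are continuous and nondecreasing. The system optimum does so under the further assumption that $x\ell(x)$ is convex.

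Roughgarden and Tardos (2002) proved the two best-known comparisons between these regimes. For affine latencies, an equilibrium costs at most 4/3 times the optimum. For arbitrary latencies, it costs no more than an optimum for twice the demand. Roughgarden (2003) determined the worst-case ratio, the price of anarchy, for general classes of latencies with convex $x\ell(x)$.

Correa et al. (2004) removed the convexity assumption. They associated a number $\beta(\mathcal L)$ with every class $\mathcal L$ of latency functions and proved the bound $(1-\beta(\mathcal L))^{-1}$, which equals 4/3 for all concave functions. With arc capacities, their bound holds for the solution of the Beckmann program, which they called the BMW equilibrium.

Dropping convexity has a side effect: the planner, who serves as the benchmark, now faces a nonconvex problem. The theorem of Correa et al. thus becomes a performance guarantee for an approximation algorithm, namely the one that lets users do as they please. One would expect an algorithm that knows the whole network and controls every user to have a better guarantee.

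In this paper, we show that it does not, provided that latencies may level off. Suppose that $\mathcal L$ is closed under capping a function at one of its values. The concave functions have this property, as do the other classes for which Correa et al. compute multiplicative bounds. Then it is NP-hard to approximate the system optimum within any factor below $(1-\beta(\mathcal L))^{-1}$. More generally, the equilibrium costs at most $(\kappa-\beta(\mathcal L))^{-1}$ times an optimum for $\kappa\geq1$ times the demand, and every point of this tradeoff is NP-hard to improve (Theorem 4.2). The two constants of Roughgarden and Tardos are therefore also limits of centralized computation.

We obtain this by determining the approximability of the system optimum for each individual latency function (Theorem 3.7). Replacing $x\ell(x)$ by its convex envelope always gives the best possible guarantee. If $x\ell(x)$ is already convex, the planner can of course reach the optimum. Even then, the price of anarchy cannot be beaten by a planner who has to select an equilibrium of a capacitated network (Theorem 5.1). This explains the difficulty of characterizing the best capacitated equilibrium, which led Correa et al. to the BMW equilibrium.

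The closest earlier result is due to Paccagnan and Gairing (2021). Following Meyers and Schulz (2012) and Roughgarden (2014), they found the approximation threshold of the social cost in *atomic* congestion games with convex total costs. There, hardness comes from indivisibility, it is proved for general strategy sets rather than networks, and the threshold is attained with taxes.

In the nonatomic model, the factor 4/3 is known to be a barrier for particular instruments. Examples are deleting arcs (Roughgarden 2006), injecting auxiliary flow (Hoefer et al. 2009), and upgrading arcs (Bhaskar et al. 2014). In those problems the system optimum is easy to compute, and the difficulty is to induce it. Our planner may choose any flow.

Convex envelopes are a classical tool in separable programming (Falk and Soland 1969), with additive error bounds by Aubin and Ekeland (1976) and Udell and Boyd (2016). Hardness results for flows with economies of scale (e.g., Andrews 2004) concern decreasing unit costs and do not apply here. We are not aware of an earlier tight threshold for divisible flows with nondecreasing latencies and nonconvex total cost.

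Section 2 describes the model and recalls two upper bounds. Section 3 contains the reduction and the general threshold. In §4, we identify the threshold with the price of anarchy and evaluate it for specific classes. The best capacitated equilibrium is treated in §5, and §6 concludes.

## 2. The basic model.

An instance consists of a directed network with arc set $A$ and a set of origin-destination (OD) pairs with rational demands. Each arc $a$ has a capacity $c_a$, which is rational or infinite, and a latency function $\ell_a$. Throughout, a *latency function* is a continuous, nondecreasing map from $[0,\infty)$ to $[0,\infty)$. We write $[n]=\{1,\dots,n\}$, and $\mathbb E$ denotes the uniform average over the indicated variables.

A flow $f$ splits each demand arbitrarily among the simple paths of its OD pair. It is *feasible* if its arc flows satisfy $f_a\le c_a$. We only consider instances that have a feasible flow. The total travel time is $C(f)=\sum_a f_a\ell_a(f_a)$. For $\kappa\ge1$, let

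$$\mathrm{OPT}_\kappa:=\min\{C(\kappa x): x\text{ feasible}\}.$$

This is the cost of a system optimum when demands and capacities are multiplied by $\kappa$.

A *BMW equilibrium* is a feasible flow that minimizes $\sum_a\int_0^{f_a}\ell_a(t)\,dt$. Without capacities, it is the usual user equilibrium. By first-order optimality (Correa et al. 2004, Lemma 3.3), it satisfies

$$C(f)\le\sum_{a\in A}\ell_a(f_a)x_a\quad\text{for all feasible }x. \tag{2.1}$$

Following the same paper, put

$$\beta(v,\ell):=\frac{\max_{0\le x\le v}x(\ell(v)-\ell(x))}{v\ell(v)},\qquad \beta(\mathcal L):=\sup_{\ell\in\mathcal L,\ v\ge0}\beta(v,\ell),$$

where $0/0=0$. Then $\beta(\mathcal L)\le1$, and

$$x\ell(v)\le x\ell(x)+\beta(\mathcal L)\,v\ell(v)\quad\text{for all }\ell\in\mathcal L\text{ and }x,v\ge0. \tag{2.2}$$

**Proposition 2.1** (Correa et al. 2004, 2008). *If all latencies belong to $\mathcal L$ and $\kappa>\beta(\mathcal L)$, every BMW equilibrium $f$ satisfies $C(f)\le(\kappa-\beta(\mathcal L))^{-1}\mathrm{OPT}_\kappa$.*

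*Proof.* For feasible $x$, (2.1) and (2.2) give $\kappa C(f)\le\sum_a\ell_a(f_a)\kappa x_a\le C(\kappa x)+\beta(\mathcal L)C(f)$. □

A planner has another convex program available. For a latency function $\ell$, let $g(x):=x\ell(x)$. Its convex envelope, the largest convex function below $g$ on $[0,\infty)$, is

$$\check g(y)=\inf\{(1-p)g(y_0)+pg(y_1):\ 0\le y_0\le y_1,\ 0<p<1,\ (1-p)y_0+py_1=y\}. \tag{2.3}$$

Define

$$\rho_\kappa(\ell):=\sup_{v:\,g(v)>0}\frac{g(v)}{\check g(\kappa v)},\qquad \rho_\kappa(\mathcal L):=\sup_{\ell\in\mathcal L}\rho_\kappa(\ell),$$

with $\rho_\kappa(0):=0$. The denominators are positive because $\int_0^y\ell(t)\,dt$ is a convex minorant of $g$. The following observation is standard.

**Proposition 2.2.** *Suppose that all latencies belong to $\mathcal L$ and $\rho_\kappa(\mathcal L)<\infty$. A feasible flow $f$ that minimizes $\sum_a\check g_a(\kappa f_a)$ satisfies $C(f)\le\rho_\kappa(\mathcal L)\,\mathrm{OPT}_\kappa$.*

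*Proof.* We have $C(f)\le\rho_\kappa(\mathcal L)\sum_a\check g_a(\kappa f_a)$. For every feasible $x$, this sum is at most $\sum_a\check g_a(\kappa x_a)\le C(\kappa x)$. □

**Definition 2.3.** A *$(\kappa,r)$-algorithm* for a family of instances is a polynomial-time algorithm that returns a feasible flow $f$ with $C(f)\le r\,\mathrm{OPT}_\kappa$.

For piecewise linear latencies with rational data, the BMW equilibrium solves a convex quadratic program and can be computed exactly in polynomial time (Kozlov et al. 1980). In general, the two convex programs above can be solved to any desired precision, provided their objectives can be evaluated efficiently. Our upper bounds are to be read with this usual qualification. The lower bounds use a fixed finite set of latency functions, so they do not depend on how functions are represented.

## 3. Networks with nonconvex travel costs.

Convexity of $x\ell(x)$ can fail when delay rises over some range of flows and then levels off, as it does on a link that can store only a bounded queue. The simplest example is $\ell(x)=\min\{x,1\}$.

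Let $n$ units of flow cross $n$ parallel arcs with this latency. Spreading them evenly is an equilibrium of cost $n$. A planner can instead put $1/2$ on all arcs but one and send the rest over the last arc, at a cost of $(3n+1)/4$. The saving comes from sacrificing a few arcs to relieve the others.

In a general network, the sacrificed arcs have to fit together into paths. The next theorem, which involves no latency functions, says that it is hard to tell whether they can.

**Theorem 3.1.** *Fix rationals $0\le y_0<y_1$, $0<p<1$, and $\varepsilon>0$, and let $v=(1-p)y_0+py_1$. Consider either of the following types of networks:*

- *(U) acyclic networks without capacities;*
- *(C) acyclic networks with capacities and two OD pairs.*

*In polynomial time, one can transform a 3-CNF formula $F$ into a network of that type, with feasible demands and a nonempty set $B$ of arcs, such that the following holds.*

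*(i) If $F$ is satisfiable, some feasible flow $x$ equals $y_1$ on $p|B|$ arcs of $B$ and $y_0$ on the other arcs of $B$. For type (U), it also satisfies $x_a\le y_1$ for all $a\notin B$ and $\sum_{a\notin B}x_a\le2v|B|$.*

*(ii) If $F$ is unsatisfiable, every feasible flow $f$ satisfies*

$$\sum_{a\in B}(v-f_a)^+\le\varepsilon|B|. \tag{3.1}$$

We first produce this behavior in an abstract system of resources, and then realize the system by networks of both types.

### 3.1. From Label Cover to loads.

A Label Cover instance consists of a bipartite graph $(U,W,E)$, label sets $J$ and $\Sigma$, and a map $\pi_{uw}:J\to\Sigma$ for each edge $uw$. A labeling assigns $j_u\in J$ to each $u\in U$ and $\sigma_w\in\Sigma$ to each $w\in W$. It satisfies $uw$ if $\pi_{uw}(j_u)=\sigma_w$. We use the following standard consequence of the PCP theorem and parallel repetition.

**Theorem 3.2** (Arora et al. 1998, Raz 1998, Feige 1998). *For every $\delta>0$, there are finite sets $J,\Sigma$, positive integers $\Delta_U,\Delta_W$, and a polynomial-time map from 3-CNF formulas $F$ to Label Cover instances with these label sets. All vertices in $U$ have degree $\Delta_U$, and all vertices in $W$ have degree $\Delta_W$. If $F$ is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than $\delta|E|$ edges.*

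Our first gadget is a relative of the partition systems of Feige (1998) and Paccagnan and Gairing (2021). In theirs, a satisfying labeling makes the loads even. Here it makes them uneven.

Let $b$ be a positive integer with $pb$ integral, and let $\Omega=[b]^\Sigma$. For $\sigma\in\Sigma$ and $\omega\in\Omega$, put $\chi_\sigma(\omega)=1$ if $\omega_\sigma\le pb$, and $\chi_\sigma(\omega)=0$ otherwise. For uniform $\omega$, the variables $\chi_\sigma$ are independent with mean $p$.

The set of *resources* is $R=W\times\Omega$. Each pair $(u,j)\in U\times J$ has the *bundle*

$$S_{uj}:=\{(w,\omega)\in R:\ uw\in E,\ \chi_{\pi_{uw}(j)}(\omega)=1\}.$$

All bundles have size $m=\Delta_U\,p\,b^{|\Sigma|}$, which we can make as large as we wish through the choice of $b$. A resource lies in $S_{uj}$ for at most $\Delta_W|J|$ pairs $(u,j)$. With $\theta:=1/\Delta_W$, counting the edges in $E$ gives

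$$\theta|U|m=p|R|. \tag{3.2}$$

A *mixed labeling* $\xi$ specifies a probability vector $(\xi_{uj})_{j\in J}$ for each $u\in U$. It puts on resource $e$ the load

$$\lambda_e(\xi):=\theta\sum_{(u,j):\,e\in S_{uj}}\xi_{uj}.$$

**Lemma 3.3.** *If $F$ is satisfiable, some mixed labeling has load 1 on $p|R|$ resources and load 0 on the others. Otherwise, every mixed labeling satisfies $\mathbb E_e|\lambda_e(\xi)-p|\le\sqrt\delta$.*

*Proof.* For $w\in W$, define a probability vector on $\Sigma$ by

$$q_w(\sigma):=\theta\sum_{u:\,uw\in E}\ \sum_{j:\,\pi_{uw}(j)=\sigma}\xi_{uj}.$$

Then $\lambda_{(w,\omega)}(\xi)=\sum_\sigma q_w(\sigma)\chi_\sigma(\omega)$. If $\xi$ is concentrated on a labeling that satisfies all edges, this load equals $\chi_{\sigma_w}(\omega)$. The first claim follows.

Now let $F$ be unsatisfiable. Draw the label of each $u$ from $\xi$, and give each $w$ a label that maximizes $q_w$. The expected fraction of satisfied edges is $\mathbb E_w\max_\sigma q_w(\sigma)$, so this quantity is at most $\delta$. By independence of the $\chi_\sigma$,

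$$\mathbb E_e(\lambda_e(\xi)-p)^2=p(1-p)\,\mathbb E_w\sum_\sigma q_w(\sigma)^2\le\mathbb E_w\max_\sigma q_w(\sigma)\le\delta.$$

The Cauchy–Schwarz inequality completes the proof. □

### 3.2. Networks without capacities.

It is tempting to turn resources into arcs and bundles into paths. Flow could then switch from one bundle to another at a shared arc. We cannot deter this by long connecting arcs, because their cost would dilute the ratio that we want to prove.

Instead, we make many copies of each resource and let each path advance through the copies in steps of its own size. A path that switches will miss its destination. This idea of forcing routes through increments with unique sums appears in Chuzhoy et al. (2007).

The copies create a second problem, because a flow might load different copies of one resource unevenly. To prevent this, the steps must also be pseudorandom. The next lemma provides both properties. Its second part is the familiar expansion of random Cayley graphs (Alon and Roichman 1994).

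**Lemma 3.4.** *For all positive integers $Q,H,m$, there are a prime $M>H$, a positive integer $T$, and elements $s_\iota\in\mathbb Z_M$, $\iota\in[Q]\times[T]$, with the following properties.*

*(a) If $s_{\iota_1}+\dots+s_{\iota_H}=Hs_\iota$, then $\iota_1=\dots=\iota_H=\iota$.*

*(b) Let $\phi,\psi:\mathbb Z_M\to\mathbb R$ have mean zero and mean square at most 1. For all $\gamma\in[Q]$ and distinct $h,h'\in[H]$,*

$$\bigl|\mathbb E_{z\in\mathbb Z_M,\,i\in[T]}\ \phi(z+hs_{\gamma,i})\,\psi(z+h's_{\gamma,i})\bigr|\le1/m.$$

*Proof.* Take a large prime $M$, let $T=\lceil8m^2\ln M\rceil$, and choose the $s_\iota$ independently and uniformly.

Consider an equation as in (a) with $\iota_k\ne\iota$ for some $k$. The coefficient of $s_{\iota_k}$ lies in $[H]$ and is therefore nonzero modulo $M$. The equation holds with probability $1/M$. Hence (a) fails with probability at most $(QT)^{H+1}/M$.

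Let $\zeta$ be a primitive complex $M$th root of unity. Fix $\gamma$ and $t\ne0$. The real and imaginary parts of $\mathbb E_i\zeta^{ts_{\gamma,i}}$ are averages of $T$ independent variables in $[-1,1]$ with mean zero. By Hoeffding's inequality, each exceeds $1/(\sqrt2m)$ in absolute value with probability at most $2\exp(-T/(4m^2))\le2/M^2$. Thus, except with probability at most $4Q/M$,

$$|\mathbb E_i\zeta^{ts_{\gamma,i}}|\le1/m\quad\text{for all }\gamma\text{ and all }t\ne0. \tag{3.3}$$

Both failure probabilities tend to zero as $M$ grows, so some choice satisfies (a) and (3.3).

Write $\phi(z)=\sum_t\hat\phi(t)\zeta^{tz}$, and likewise for $\psi$. The average in (b) equals

$$\sum_{t\ne0}\hat\phi(t)\overline{\hat\psi(t)}\ \mathbb E_i\zeta^{t(h-h')s_{\gamma,i}}.$$

Because $h-h'\ne0$ in $\mathbb Z_M$, (b) follows from (3.3), the Cauchy–Schwarz inequality, and Parseval's identity. □

We now build the network. Give each resource $e$ a *level* $h(e)\in[H-1]$ so that the resources in any one bundle have distinct levels. Give each pair $(u,j)$ a *color* $\gamma(u,j)\in[Q]$ so that distinct pairs with intersecting bundles have distinct colors. Greedy coloring achieves this with $H-1=Q=m\Delta_W|J|$.

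Apply Lemma 3.4 to $Q,H,m$. These numbers do not depend on $F$. Hence $M$, $T$, and the $s_\iota$ are constants of the reduction, which is deterministic. The network has three ingredients.

- For every $e\in R$ and $z\in\mathbb Z_M$, there is an arc $[e,z]$ with its own two end nodes. It has level $h(e)$ and *position* $z$. These arcs form $B$.
- For every $(u,z,i)\in U\times\mathbb Z_M\times[T]$, there is an OD pair with demand $\theta/T$. It has its own origin at level 0 and its own destination at level $H$.
- For every such OD pair and every $j\in J$, there is an *intended path* $P(u,z,i,j)$. It leads from the origin to the destination through the arcs
$$[e,\ z+h(e)s_{\gamma(u,j),i}],\qquad e\in S_{uj},$$
in order of increasing level. To this end, we add $m+1$ *connector* arcs that belong to this intended path alone. The path and its connectors carry the *tag* $(\gamma(u,j),i)$.

Every connector raises the level, so the network is acyclic. Its size is linear in that of the Label Cover instance.

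**Lemma 3.5.** *The only paths of the OD pair $(u,z,i)$ are its $|J|$ intended paths.*

*Proof.* A path of this OD pair alternates between connectors and arcs of $B$. Let its connectors have tags $\iota_0,\dots,\iota_t$ and raise the level by $\tau_0,\dots,\tau_t$. The $\tau_k$ are positive integers with sum $H$.

The first and the last connector belong to intended paths of this OD pair. Hence the first enters an arc at position $z+\tau_0s_{\iota_0}$, and the last leaves an arc at position $z+(H-\tau_t)s_{\iota_t}$. For $0<k<t$, connector $k$ changes the position by $\tau_ks_{\iota_k}$. Therefore,

$$\tau_0s_{\iota_0}+\dots+\tau_ts_{\iota_t}=Hs_{\iota_t}.$$

By Lemma 3.4(a), all the tags are equal.

At most one intended path $P(u',z',i',j')$ with a given tag passes through a given arc $[e,z'']$. Indeed, the color and $e$ determine $(u',j')$, the tag determines $i'$, and then $z''$ determines $z'$. Thus consecutive connectors belong to the same intended path, which proves the claim. □

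A feasible flow is therefore described by the fractions $\xi_{uj}(z,i)$ of the demand of $(u,z,i)$ that use $P(u,z,i,j)$. Its arc flows are

$$f_{[e,z]}=\theta\sum_{(u,j):\,e\in S_{uj}}\mathbb E_i\ \xi_{uj}\bigl(z-h(e)s_{\gamma(u,j),i},\ i\bigr). \tag{3.4}$$

The averages $\bar\xi_{uj}:=\mathbb E_{z,i}\,\xi_{uj}(z,i)$ form a mixed labeling, and $\mathbb E_zf_{[e,z]}=\lambda_e(\bar\xi)$. If the fractions do not depend on $(z,i)$, every copy of $e$ carries exactly $\lambda_e(\bar\xi)$. The key point is that no flow can deviate much from this pattern.

**Lemma 3.6.** *Every feasible flow satisfies $\mathbb E_{e,z}\,|f_{[e,z]}-\lambda_e(\bar\xi)|\le\sqrt{2|J|/m}$.*

*Proof.* For each $e$, let $\phi_e$ be the function $z\mapsto\operatorname{sgn}(f_{[e,z]}-\lambda_e(\bar\xi))$ minus its mean. It has mean zero and mean square at most 1. The function $z\mapsto f_{[e,z]}-\lambda_e(\bar\xi)$ also has mean zero, so

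$$\mathbb E_z|f_{[e,z]}-\lambda_e(\bar\xi)|=\mathbb E_z\,\phi_e(z)\bigl(f_{[e,z]}-\lambda_e(\bar\xi)\bigr)=\mathbb E_z\,\phi_e(z)f_{[e,z]}.$$

Define

$$Y_{uj}(z,i):=\sum_{e\in S_{uj}}\phi_e\bigl(z+h(e)s_{\gamma(u,j),i}\bigr).$$

The $m$ resources in this sum have distinct levels. Expanding the square and applying Lemma 3.4(b) to the mixed terms gives

$$\mathbb E_{z,i}\,Y_{uj}(z,i)^2\le m+m(m-1)/m\le2m.$$

By (3.4) and a shift of $z$ in each term,

$$\begin{aligned}
\sum_{e\in R}\mathbb E_z\,\phi_e(z)f_{[e,z]}
&=\theta\sum_{u\in U}\mathbb E_{z,i}\sum_{j\in J}\xi_{uj}(z,i)\,Y_{uj}(z,i)\\
&\le\theta\sum_{u\in U}\mathbb E_{z,i}\Bigl(\sum_{j\in J}Y_{uj}(z,i)^2\Bigr)^{1/2}
\le\theta|U|\sqrt{2m|J|}.
\end{aligned}$$

The first inequality holds because the fractions form a probability vector, and the second is Jensen's. By (3.2), the last expression equals $p|R|\sqrt{2|J|/m}$. Divide by $|R|$. □

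*Proof of Theorem 3.1 for type (U).* First let $y_0=0$ and $y_1=1$, so that $v=p$. Choose $\delta=\varepsilon^2/4$, which fixes $J$. Then choose $b$ so that $m\ge8|J|/\varepsilon^2$. Part (ii) follows from Lemmas 3.3 and 3.6 and the triangle inequality.

For (i), let all OD pairs follow the mixed labeling of Lemma 3.3, regardless of $(z,i)$. This gives the required flows on $B$. All flow on a connector also uses one adjacent arc of $B$, so it is at most 1. Each path has $m$ arcs in $B$ and $m+1\le 2m$ connectors, so $\sum_{a\notin B}x_a\le2p|B|$.

In general, carry out this construction with $\varepsilon/(y_1-y_0)$ in place of $\varepsilon$, and multiply all demands by $y_1-y_0$. For each arc of $B$, add an OD pair with demand $y_0$ from its tail to its head. The arc itself is the only path of this pair. Flows on $B$ are transformed by $t\mapsto y_0+(y_1-y_0)t$, which maps $0,p,1$ to $y_0,v,y_1$. Connector flows are multiplied by $y_1-y_0$, and $(y_1-y_0)p\le v$. Both parts follow. □

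### 3.3. Networks with capacities and two OD pairs.

With capacities, one commodity can choose the labeling and push a second one onto the resources. This is in the spirit of Itai's (1978) simulation of linear constraints by two-commodity flows.

*Proof of Theorem 3.1 for type (C).* Again start with $y_0=0$ and $y_1=1$, and take $\delta=\varepsilon^2$. The OD pairs are $(o_1,t_1)$ and $(o_2,t_2)$. Arcs have infinite capacity unless stated otherwise.

The set $B$ has one arc $[e]$ for each resource $e$. For each triple $(u,j,e)$ with $e\in S_{uj}$, there is a *gate* arc of capacity $\theta$. All these arcs have their own end nodes. They are connected as follows.

- Each $u\in U$ is a node, entered by an arc of capacity $\theta$ from $o_1$. For each $j$, additional arcs link the $m$ gates of $(u,j)$ into a chain from $u$ to $t_1$.
- Each triple $(u,j,e)$ has a node, entered by an arc of capacity $\theta$ from $o_2$. This node has two outgoing arcs, to the tail of its gate and to the tail of $[e]$.
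- The heads of all gates and of all arcs in $B$ are joined to $t_2$.

The demand of each OD pair equals the total capacity leaving its origin. The network is acyclic.

The first OD pair can reach $t_1$ only along whole chains. A feasible flow therefore sends $\theta\xi_{uj}$ along the chain of $(u,j)$, for some mixed labeling $\xi$. Of the $\theta$ units that reach the node of $(u,j,e)$, at most $\theta(1-\xi_{uj})$ fit through the gate. At least $\theta\xi_{uj}$ must use $[e]$. Thus $f_{[e]}\ge\lambda_e(\xi)$ for all $e$.

Conversely, every mixed labeling is realized with equality: fill each gate with flow of the second pair and send that flow directly on to $t_2$. In particular, the demands are feasible. Lemma 3.3 now gives (i) and (ii).

In general, use $\varepsilon/(y_1-y_0)$ in place of $\varepsilon$, and multiply demands and capacities by $y_1-y_0$. Add an arc of capacity $y_0$ from $o_2$ to the tail of each $[e]$, and raise the second demand by $y_0|B|$. Every feasible flow fills these new arcs, so flows on $B$ are transformed as before. □

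### 3.4. The approximability of the system optimum.

We can now show that Proposition 2.2 is best possible for every latency function.

**Theorem 3.7.** *Let $\ell$ be a latency function, $\kappa\ge1$, and $0<r<\rho_\kappa(\ell)$. Unless P = NP, there is no $(\kappa,r)$-algorithm for either of the following families:*

*(a) acyclic networks without capacities in which every arc has latency $\ell$;*

*(b) acyclic networks with capacities and two OD pairs in which every arc has latency $\ell$ or 0.*

*Proof.* By (2.3), there are $0\le y_0\le y_1$ and $0<p<1$ such that $v=(1-p)y_0+py_1$ satisfies

$$g(v)>rG,\qquad\text{where }G:=(1-p)g(\kappa y_0)+pg(\kappa y_1).$$

By continuity, we may assume that $y_0,y_1,p$ are rational and that $y_0<y_1$. Choose a rational $0<\eta<\min\{1,v\}$ and then a positive integer $\nu$ so that

$$(1-\eta)\,g(v-\eta)>r\left(G+\frac{2\kappa v\,\ell(\kappa y_1)}{\nu}\right). \tag{3.5}$$

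Apply Theorem 3.1 with $\varepsilon=\eta^2$. Subdivide each arc of $B$ into $\nu$ arcs in series, each with latency $\ell$. This does not change the feasible flows. The remaining arcs get latency $\ell$ in case (a) and latency 0 in case (b).

Call a flow *flat* if it satisfies (3.1). By Markov's inequality, a flat flow is at least $v-\eta$ on at least $(1-\eta)|B|$ arcs of $B$. As $g$ is nonnegative and nondecreasing, its cost is at least $\nu|B|(1-\eta)g(v-\eta)$.

If $F$ is satisfiable, the flow $x$ of Theorem 3.1(i) shows that

$$\mathrm{OPT}_\kappa\le C(\kappa x)\le\nu|B|G+2\kappa v|B|\,\ell(\kappa y_1).$$

By (3.5), the output of a $(\kappa,r)$-algorithm is then not flat. If $F$ is unsatisfiable, every feasible flow is flat. Flatness can be checked in polynomial time, so the algorithm decides satisfiability. □

A planner might leave the computation to the users, by imposing tolls or other rules under which all stable outcomes are good. An argument of Roughgarden (2014) excludes this as well, as long as stable outcomes exist and can be recognized efficiently.

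**Corollary 3.8.** *Let $\ell,\kappa,r$ and the family of instances be as in Theorem 3.7. Suppose that a polynomial-time verifier accepts, for each instance, at least one feasible flow with a certificate, both of polynomial size. If every accepted flow satisfies $C(f)\le r\,\mathrm{OPT}_\kappa$, then NP = coNP.*

*Proof.* In the preceding reduction, an accepted flat feasible flow exists if and only if $F$ is unsatisfiable. □

## 4. Computing $\rho_\kappa(\mathcal L)$.

We now relate the threshold to the efficiency of equilibria. The *truncation* of $\ell$ at $v$ is $\ell^v(x):=\min\{\ell(x),\ell(v)\}$. A class $\mathcal L$ is *closed under truncation* if $\ell^v\in\mathcal L$ for all $\ell\in\mathcal L$ and all rational $v>0$. We read $1/0$ as $\infty$.

**Lemma 4.1.** *Every class satisfies $\rho_\kappa(\mathcal L)\le(\kappa-\beta(\mathcal L))^{-1}$. If $v\ell(v)>0$, then $\rho_\kappa(\ell^v)\ge(\kappa-\beta(v,\ell))^{-1}$.*

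*Proof.* By (2.2), the affine function $x\mapsto x\ell(v)-\beta(\mathcal L)g(v)$ lies below $g$, and hence below $\check g$. At $x=\kappa v$, this gives $\check g(\kappa v)\ge(\kappa-\beta(\mathcal L))g(v)$, which is the first claim.

For the second, let $x<v$ attain the maximum in the definition of $\beta(v,\ell)$. Such an $x$ exists because $x=0$ and $x=v$ give the same value. Apply (2.3) to $\ell^v$ at the point $\kappa v$, with $y_0=x$, a large $y_1$, and $p=(\kappa v-x)/(y_1-x)$. As $y_1\to\infty$,

$$(1-p)x\ell(x)+py_1\ell(v)\ \longrightarrow\ x\ell(x)+(\kappa v-x)\ell(v)=(\kappa-\beta(v,\ell))\,v\ell(v).$$

Because $\ell^v(v)=\ell(v)$, the claim follows. □

**Theorem 4.2.** *Let $\mathcal L$ be a class of latency functions that is closed under truncation and contains a nonzero function. For every $\kappa\ge1$,*

$$\rho_\kappa(\mathcal L)=\frac1{\kappa-\beta(\mathcal L)}.$$

*Consequently, unless P = NP, there is no $(\kappa,r)$-algorithm for $\mathcal L$ with $r$ below the guarantee of the BMW equilibrium in Proposition 2.1. This holds even in acyclic networks without capacities whose arcs all have the same latency function.*

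*Proof.* The set of $v$ with $v\ell(v)>0$ is open, and $\beta(v,\ell)$ is continuous on it. Rational $v$ therefore suffice in the definition of $\beta(\mathcal L)$. Now combine Lemma 4.1 with Theorem 3.7. □

For $\kappa=1$, this number is exactly the price of anarchy of $\mathcal L$ without capacities. It is approached by the parallel arcs at the beginning of §3, with latency $\ell^v$, demand $nv$, and the flow $x$ of Lemma 4.1 in place of $1/2$. For a class that is not closed under truncation, $(1-\beta(\mathcal L))^{-1}$ is a lower bound on the threshold as soon as the truncations of its members are admitted.

We apply the theorem to the classes studied by Correa et al. (2004). All three corollaries assume P ≠ NP.

**Corollary 4.3.** *For concave latencies, there is no $(\kappa,r)$-algorithm with $r<(\kappa-1/4)^{-1}$, even if every arc has latency $\min\{x,1\}$. In particular, the ratio 4/3 of the BMW equilibrium is best possible.*

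*Proof.* The function $\ell(x)=\min\{x,1\}$ is its own truncation at 1, and $\beta(1,\ell)=1/4$. Apply Lemma 4.1 and Theorem 3.7. The matching bound $\beta(\mathcal L)\le1/4$ is Corollary 4.3 of Correa et al. (2004). □

Neither the kink nor the constant piece is essential. The functions $x(1+x^k)^{-1/k}$, $k\in\mathbb N$, are smooth, strictly increasing, and concave, and they converge pointwise to $\min\{x,1\}$. The strict inequality $g(v)>rG$ in the proof of Theorem 3.7 involves only three points, so it holds for these functions when $k$ is large.

**Corollary 4.4.** *Let $n>0$, and consider the latencies with $\ell(cx)\ge c^n\ell(x)$ for all $c\in[0,1]$ and $x\geq0$. The ratio*

$$\left(1-\frac{n}{(n+1)^{1+1/n}}\right)^{-1}$$

*of the BMW equilibrium is best possible among polynomial-time algorithms, even if every arc has latency $\min\{x^n,1\}$.*

*Proof.* This function belongs to the class and is its own truncation at 1. It has $\beta(1,\ell)=\max_{0\le x\le1}x(1-x^n)=n/(n+1)^{1+1/n}$. Apply Lemma 4.1 and Theorem 3.7. The upper bound is Corollary 4.4 of Correa et al. (2004). □

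**Corollary 4.5.** *For arbitrary latency functions, and already for piecewise linear ones with rational data, there is no $(\kappa,r)$-algorithm with $r<1/(\kappa-1)$. In particular, for the piecewise linear class, a polynomial-time algorithm can guarantee $C(f)\le\mathrm{OPT}_\kappa$ if and only if $\kappa\ge2$.*

*Proof.* The piecewise linear class is closed under truncation. A function in it that vanishes on $[0,1-\eta]$ and equals 1 at 1 has $\beta(1,\ell)\ge1-\eta$. Hence $\beta(\mathcal L)=1$. Apply Theorem 4.2 and Proposition 2.1. □

## 5. The best capacitated user equilibrium.

If $x\ell(x)$ is convex, then $\rho_1(\ell)\le1$, and the preceding results leave the planner free to reach the optimum. A route-guidance system, however, has to propose a flow that users will follow. In a capacitated network, it has many to choose from.

A path is *unsaturated* if $f_a<c_a$ on all its arcs. A feasible flow is a *capacitated user equilibrium* if no used path has larger latency than an unsaturated path of the same OD pair (Correa et al. 2004, Definition 3.1). The BMW equilibrium is such a flow, by Lemma 3.2 of that paper. By Proposition 2.1, it is within the factor $(1-\beta(\mathcal L))^{-1}$ of the best one. No efficient selection rule has a better guarantee, even for affine latencies.

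**Theorem 5.1.** *Let $\mathcal L$ be a class of latency functions that contains all nonnegative constants, and let $1\le r<(1-\beta(\mathcal L))^{-1}$. Unless P = NP, no polynomial-time algorithm for multicommodity networks with latencies in $\mathcal L$ finds a capacitated user equilibrium whose cost is at most $r$ times that of every other one.*

*Proof.* Choose $\ell\in\mathcal L$ and rationals $0<x<v$ with

$$v\ell(v)>rG,\qquad\text{where }G:=x\ell(x)+(v-x)\ell(v).$$

The main OD pair $(o,t)$ has demand $v$. There are an arc $(o,t)$ of constant latency $\ell(v)$, an arc $(o',t)$ of latency $\ell$, and an arc $(o,o')$ of capacity $x$. Unless stated otherwise, arcs have latency 0 and infinite capacity.

Let $F$ be a formula in which each clause has three literals on distinct variables. Each occurrence of a literal gets an arc of capacity $2v$ with its own end nodes. Each clause gets an OD pair with demand $4v$. Its origin is joined to the tails of its three arcs, and their heads are joined to its destination. Finally, add arcs

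- from $o$ to the tail of each positive occurrence;
- from the head of each positive occurrence to the tail of each negative occurrence of the same variable;
- from the head of each negative occurrence to $o'$.

The OD pair of a clause has exactly three paths, each through one of its own arcs. Apart from the arc $(o,o')$, the $o$–$o'$ paths correspond to pairs of complementary occurrences. Call a flow *open* if it leaves some $o$–$o'$ path unsaturated.

An open equilibrium costs at least $v\ell(v)$. This is clear if the whole main demand uses $(o',t)$. Otherwise $(o,t)$ is used, and the equilibrium condition forces the latency of $(o',t)$ to be at least $\ell(v)$.

Suppose that $F$ is unsatisfiable. In any feasible flow, the three arcs of a clause carry at most $4v+v<6v$ in total, so one of them is below capacity. Pick one such occurrence in each clause. Two of the picked literals are complementary, since otherwise $F$ could be satisfied. Thus every feasible flow is open.

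Suppose that $F$ is satisfiable. Fix a satisfying assignment, pick a true literal in each clause, and let the demand of the clause fill its other two arcs. Send $x$ units of the main demand through $(o,o')$ and the rest through $(o,t)$. Every $o$–$o'$ path is now saturated. The only unsaturated path of the main pair has latency $\ell(v)\ge\ell(x)$, and all other users have latency 0. This is an equilibrium of cost $G$.

In the satisfiable case, the algorithm must therefore return an equilibrium of cost at most $rG<v\ell(v)$, which is not open. Testing whether its output is open decides $F$. □

## 6. Conclusion.

The price of anarchy is usually read as the loss caused by a lack of coordination. When latencies may level off, a planner with complete control and polynomial time suffers the same worst-case loss, unless P = NP. For other classes of latencies, $\rho_1(\mathcal L)$ measures the part of the loss that no efficient method can remove. If the envelopes are differentiable, this guarantee needs no central control either: for $\kappa=1$, the flow of Proposition 2.2 is a BMW equilibrium under the tolls $\check g_a'-\ell_a$.

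These are worst-case statements, and a planner may do much better on a particular network. Our reduction uses many OD pairs without capacities, and two with them. We do not know the threshold for a single OD pair, for undirected networks, or for planar networks.
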